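# Underparameterized ReLU Networks Train to a Near-Optimal Error When the Mean-Field Flow Does Not Degenerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of an underparameterized network tends to a constant that is usually positive. We estimate this constant for a bias-free ReLU network with $m$ hidden neurons in the mean-field scaling. The first layer is trained from independent uniform directions, on polynomially many uniform samples from the sphere of $\mathbb R^d$, with $d$ fixed. The target is a mixture of neurons with a Hölder density. If the infinite-width flow does not degenerate, gradient flow and small-step gradient descent reach the $L^2$ error $m^{-1/2-3/(2(d-1))}$ up to logarithms, with high probability and in polynomial time. For exact labels, this also bounds the limiting training error of the flow. The assumption on the flow is not needed if the output is multiplied by a large enough constant, independent of $m$. The rate beats the Monte Carlo rate $m^{-1/2}$. For each nonlinear target, no network of width $m$ improves on it by more than a polylogarithmic factor.

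## I. INTRODUCTION

The Neural Tangent Kernel (NTK) [2] explains why Gradient Descent (GD) fits the data exactly when the parameters far outnumber the samples [3]. Martin Xavier, Chamoin and Fribourg [1] considered the opposite case, motivated by small networks that imitate predictive controllers. Under assumptions on the trajectory, they bound the limit $b$ of the training error by the component of an early residual in the nullspace of the NTK. This leaves open how large $b$ is, and how it compares with the error of the best network of the same size.

There are two natural candidates. Drawing $m$ neurons independently from an exact infinite-width solution gives an error of order $m^{-1/2}$. Placing them jointly gives the smaller error $m^{-\beta}$ [4], [5], where
$$\beta=\frac12+\frac{3}{2(d-1)}.$$
Mean-field analyses usually compare trained neurons with independent ones, and so stop at the first rate. We show that, under the conditions below, training reaches the second. The neurons start independently and become correlated enough to cancel their own sampling error, almost down to the distance between neighbors.

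### Contribution

We work in fixed dimension, with uniform inputs on the sphere, $n\ge m^{4\beta}$ samples, and targets having a Hölder density.

1. If the infinite-width flow does not degenerate, the $L^2$ error reaches $m^{-\beta}$ up to logarithms. For exact labels, $b$ obeys the same bound (Theorem 1).
2. With a large enough constant output factor, this holds without any assumption on the flow (Corollary 1). Theorem 1 also covers cases where each neuron travels almost its own length (Example 1).
3. For each nonlinear target, every network of width $m$ has $L^2$ error at least $cm^{-\beta}$ (Theorem 2). Under the assumptions of Theorem 1, training is therefore globally optimal up to logarithms. For the population loss, the nullspace estimate of [1] then has the correct order, also up to logarithms (Corollary 2).

### Comparison with related work

Bowman and Montúfar [6], Gentile and Welper [7], and Welper [8] analyze underparameterized training through the NTK. The width rates of [7], [8] fall short of those of approximation theory. Liu, Mao and Xu [9] obtain optimal rates with frozen inner weights. Their result concerns a linear model, of the kind that describes lazy training [10]. Here the neurons move by distances that need not vanish as $m$ grows.

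In the mean-field scaling [11], [12], Glasgow and Bruna [13] bound the distance between the finite and infinite networks uniformly in time, for smooth activations. Their best rate is $m^{-1/2}$. Chen et al. [14] show, under assumptions, that fluctuations of order $m^{-1/2}$ vanish when first $m$ and then time tend to infinity. This gives no better exponent. Chizat, Colombo, Colombo and Fernández-Real [15] prove local convergence rates at infinite width for neurons of one sign, and point out the difficulty of two signs. Like them, we treat the loss as a negative Sobolev norm. For kernel discrepancies, Xu, Korba and Slepčev [16] prove rates beyond Monte Carlo for optimal points, and observe such rates numerically after descent. We know of no earlier proof that mean-field training attains the exponent $\beta$.

Our proof combines the frozen coefficients of Schauder theory with a frequency envelope in the sense of Tao [17]. The lower bound adapts the vanishing test functions of cubature theory [18]. A related bound for linearized networks appears in [19].

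## II. PRELIMINARIES

### A. Notation

Fix $d\ge2$, and put
$$D=d-1,\qquad s=\frac{d+2}{2},\qquad \beta=\frac sD,\qquad \Lambda=\log m .$$
Let $S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform probability measure. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $H^a$ for the Sobolev spaces on $S$. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2$ product, or the pairing of a measure with a function.

A function on $S$ is extended by $\varphi(w)=|w|\varphi(w/|w|)$, and $\nabla$ is the Euclidean gradient of the extension. Thus $\nabla\varphi(w)$ depends only on $w/|w|$. With $\nabla_S$ and $\Delta_S$ the spherical gradient and Laplacian,
$$\int\nabla\varphi\cdot\nabla\psi\,d\mu=\langle\varphi,(1-\Delta_S)\psi\rangle .\tag{1}$$

Fix $\gamma\in(0,1/4]$ and $B\ge1$, and let $\Omega=\{w:1/(4B)\le|w|\le4B\}$. Unless stated otherwise, constants hidden in $\lesssim$ depend only on $d,\gamma,B$.

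### B. One-hidden Layer Neural Networks

With $\sigma(z)=\max(z,0)$, the network is
$$f_W(x)=\frac1m\sum_{r=1}^m a_r\,\sigma(w_r\cdot x).$$
The signs $a_r$ are uniform in $\{\pm1\}$ and are not trained. The initial weights $w_r(0)=\theta_r^0$ have law $\mu$. The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\mu$ and $\mathbb E[y_i\mid x_i]=f_*(x_i)$. Signs, initial weights and samples are all independent. The labels are *exact* if $y_i=f_*(x_i)$.

For a signed measure $\nu$ on $S$, let
$$R\nu(x)=\int\sigma(\theta\cdot x)\,d\nu(\theta).$$
We identify a function $g$ with the measure $g\mu$, and consider targets $f_*=Rg$ with $g\in C^\gamma(S)$.

Call a function *visible* if it is the sum of an even function and a linear one. Every bias-free network is visible. By Section II-D and the Sobolev embedding, every visible function of class $C^{d+1}$ is an admissible target.

### C. Gradient Descent for Neural Networks

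A *gradient flow* is a locally absolutely continuous solution on $[0,\infty)$ of
$$\dot w_r=-\frac{a_r}{n}\sum_{i=1}^n\big(f_W(x_i)-y_i\big)\,\sigma'(w_r\cdot x_i)\,x_i,\tag{2}$$
where each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. For $n=\infty$, averages are replaced by expectations. GD with step $\eta$ is the Euler scheme of (2), interpolated linearly in time. We write $v_t=f_{W(t)}-f_*$.

At almost every time at which $w_r\cdot x_i=0$, also $\dot w_r\cdot x_i=0$. The chain rule therefore holds along a flow, and the loss is nonincreasing. Hence the limit
$$b=\lim_{t\to\infty}\Big(\frac1n\sum_i\big(f_{W(t)}(x_i)-y_i\big)^2\Big)^{1/2}$$
exists.

**Problem 1:** Find the order in $m$ of $b$ and of the $L^2$ error reached by training. Compare them with the least error of a network of width $m$.

The *infinite-width flow* for a target $f_0$ consists of maps $\bar X_t^\pm:S\to\mathbb R^d$, one for each sign, with $\bar X_0^\pm(\theta)=\theta$ and
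$$\partial_t\bar X^\pm_t=\mp\nabla\bar\Phi_t(\bar X_t^\pm),\qquad \bar\Phi_t=R\bar v_t,\tag{3}$$
$$\bar v_t(x)=\frac12\int\big[\sigma(\bar X_t^+\cdot x)-\sigma(\bar X_t^-\cdot x)\big]\,d\mu-f_0(x).$$

Let $X:S\to\mathbb R^d$ be a $C^1$ map, with tangential derivative $\partial X$ and direction $\Theta=X/|X|$. We call $X$ *$B$-regular* if
$$1/B\le|X|\le B,\qquad|\partial X|\le B,\qquad|\Theta(\theta)-\Theta(\theta')|\ge|\theta-\theta'|/B .$$
In that case $\Theta$ is a diffeomorphism of $S$. It sends $\mu$ and $|X|\mu$ to the densities
$$p=(1/\mathrm{Jac}\,\Theta)\circ\Theta^{-1},\qquad \hat p=(|X|/\mathrm{Jac}\,\Theta)\circ\Theta^{-1},\tag{4}$$
which are bounded above and below. A map that is close enough in $C^1$ to a $B$-regular map is $2B$-regular.

### D. Spherical Harmonics

We recall two known facts.

First, $R$ multiplies spherical harmonics of degree $\ell$ by a number $c_\ell$ [4, Appendix D]. One has $c_0,c_1>0$, and $c_\ell=0$ for odd $\ell\ge3$. For even $\ell\ge2$,
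$$c_\ell^2=M(\ell):=C_d\,\frac{\Gamma((\ell-1)/2)^2}{\Gamma((\ell+d+1)/2)^2}\asymp\ell^{-2s}.$$
So $R$ is an isomorphism from the visible functions of $L^2$ onto those of $H^s$. Put $\lambda(\ell)=(1+\ell(\ell+d-2))M(\ell)$ for real $\ell\ge2$. By Stirling's expansion, the functions $k^{d+2}M(k\,\cdot)$ and $k^d\lambda(k\,\cdot)$ on $[1/4,4]$ are bounded away from zero, and bounded with each derivative, uniformly in $k\ge16$.

Second, let $F$ be smooth and supported in $[1/4,4]$. Let $G$ be the kernel, centered at $\theta_0$, of the operator that multiplies degree $\ell$ by $F(\ell/k)$. Then [20, Section 2.6], for some $N_d$ and $0\le j\le3$,
$$|\nabla^jG|\lesssim\|F\|_{C^{N_d}}\,k^jE_k\ \text{ on }S,\qquad E_k(\theta):=\frac{k^D}{(1+k\,\mathrm{dist}(\theta,\theta_0))^{D+2}}.\tag{5}$$
Restricting the operator to even degrees amounts to averaging the kernels centered at $\theta_0$ and $-\theta_0$.

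Choose a smooth $\chi$, supported in $[1/2,2]$, such that $\sum_{k=2,4,8,\dots}\chi(\ell/k)=1$ for $\ell\ge2$. For these $k$, let $P_k$ multiply even degrees by $\chi(\ell/k)$ and odd degrees by $0$. Let $P_1$ project onto degrees $0$ and $1$. Indices of blocks are always powers of two.

For a measure $\nu$ with total variation $|\nu|$, set
$$u_k=k^{-d-1}\|P_k\nu\|_\infty .$$
Apply (5) to $\chi$, and to $M(k\,\cdot)$ times a cutoff equal to $1$ on $[1/2,2]$. The blocks $k<16$ are finite-dimensional and only affect constants. We get
$$\sup_\Omega|\nabla^{j+1}P_kR^2\nu|\lesssim k^ju_k\quad(j=0,1,2),\qquad \|P_k\nu\|_1\lesssim|\nu|,\qquad u_k\lesssim k^{-2}|\nu|.\tag{6}$$
In particular, $\nabla R^2\nu$ has norm $\lesssim|\nu|$ in $C^{1,1/2}(\Omega)$.

## III. TRAINING ERROR

Our assumption concerns only the infinite-width flow. It asks for neither convergence nor a rate.

**Assumption ND (non-degeneracy):** $f_0=Rg_0$ with $\|g_0\|_{C^\gamma}\le B$. The flow (3) has a solution for all $t\ge0$, whose maps are $B$-regular and satisfy $\|\bar X_t^\pm\|_{C^{1,\gamma}}\le B$.

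**Theorem 1:** Let $f_0$ satisfy ND. There are $\varepsilon_0,C,m_0>0$, depending only on $d,\gamma,B,f_0$, with the following property. Suppose that
$$f_*=Rg,\qquad\|g\|_{C^\gamma}\le B,\qquad\|f_*-f_0\|_2\le\varepsilon_0,\qquad|y_i|\le2B.$$
Let $m\ge m_0$, $m^{4\beta}\le n\le\infty$ and $T=(m^{1/D}\Lambda^{-11})^d$. With probability at least $1-1/m$, every gradient flow, and GD with any step $\eta\le m^{-2\beta}$, satisfies
$$\|v_t\|_2\le C(1+t)^{-s/d}\qquad(0\le t\le T).\tag{7}$$
In particular, $\|v_T\|_2\le Cm^{-\beta}\Lambda^{11s}$. If the labels are exact, every gradient flow also satisfies
$$b\le C\,m^{-\beta}\Lambda^{11s}.\tag{8}$$

The proof occupies the next three subsections. Frequency $k$ of the error relaxes at time about $k^d$. Before that time it stays small, because the neurons are a regular deformation of an independent sample. After that time it decays, and this decay keeps the deformation regular.

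### A. Reduction to a Deterministic Problem

Take $m$ large, and set
$$\delta=\Lambda^{-3},\qquad h=\Lambda^8m^{-1/D},\qquad K=\delta/h,\qquad\zeta=m^{-(d+1)/D}.$$
Then $T=K^d$ and $\zeta\le\delta^2K^{-d-1}$. With $\theta_r=w_r/|w_r|$, define
$$\nu_t=\frac1m\sum_ra_r|w_r|\,\delta_{\theta_r}-g\mu,\qquad\rho_t=\frac1m\sum_r\delta_{\theta_r},\qquad\Phi_t=R^2\nu_t .$$
Thus $v_t=R\nu_t$, and $\nabla\Phi_t(w)=\int v_t(x)\,x\,\mathbb 1\{w\cdot x>0\}\,d\mu(x)$.

**Lemma 1:** With probability at least $1-1/(2m)$, the following holds until a weight first leaves $\Omega$:
$$\dot w_r=-a_r\nabla\Phi_t(w_r)+e_r,\qquad|e_r|\le\zeta,\tag{9}$$
$$\Big|\frac1n\sum_iv_t(x_i)^2-\|v_t\|_2^2\Big|\lesssim\Lambda^{1/2}m^{-2\beta}.\tag{10}$$

*Proof:* Consider the functions
$$\sigma(\theta'\cdot x)\,x\,\mathbb 1\{\theta\cdot x>0\},\qquad y\,x\,\mathbb 1\{\theta\cdot x>0\},\qquad\sigma(\theta\cdot x)\sigma(\theta'\cdot x),$$
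indexed by $\theta,\theta'\in S$. Their coordinates are products of bounded VC-subgraph classes. By [21, Theorem 2.14.1] and McDiarmid's inequality, with the stated probability all their sample means are within $O(\sqrt{\Lambda/n})$ of their expectations.

While the weights are in $\Omega$, we have $|\nu_t|\lesssim1$. This gives (10). It also bounds the difference between (2) and $-a_r\nabla\Phi_t(w_r)$ by $O(\sqrt{\Lambda/n})$. The choice of $\sigma'(0)$ contributes only $O(1/n)$, since almost surely no hyperplane through the origin contains $d$ inputs.

By (6), $\nabla\Phi(w_r)$ is bounded, and Lipschitz in $W\in\Omega^m$ for the maximum norm over neurons. The Euler scheme therefore adds $O(\eta)$. Finally, $\Lambda^{1/2}m^{-2\beta}=o(\zeta)$. ∎

By (9), every $\varphi\in C^1(S)$ satisfies
$$\frac{d}{dt}\langle\nu_t,\varphi\rangle=-\int\nabla\varphi\cdot\nabla\Phi_t\,d\rho_t+\frac1m\sum_ra_r\nabla\varphi(\theta_r)\cdot e_r.\tag{11}$$

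**Lemma 2:** With probability at least $1-1/(2m)$, the following holds simultaneously for all $2B$-regular maps $X^\pm$ and all weights with $|w_r-X^{a_r}(\theta_r^0)|\le h$. Let $1\le k\le l$ and $\theta_0\in S$. Let $\psi$ be Lipschitz on $S$, with $|\psi|\le E_k$ and $|\nabla_S\psi|\le lE_k$. Then, for $j\in\{0,1\}$,
$$\Big|\frac1m\sum_{a_r=\pm1}|w_r|^j\psi(\theta_r)-\frac12\int|X^\pm|^j\psi(\Theta^\pm)\,d\mu\Big|\lesssim\delta+hl+(hk)^D.$$

*Proof:* Partition $S$ into cells $Q$ of diameter at most $h$ and measure $\gtrsim h^D$. By Chernoff's bound, each cell contains between $(1-\delta)m\mu(Q)/2$ and $(1+\delta)m\mu(Q)/2$ initial directions of each sign, except with probability $O(me^{-c\Lambda^2})$.

If $\theta$ and $\theta_r^0$ lie in the same cell, then $|w_r-X^{a_r}(\theta)|\lesssim h$. Suppose that $hk\le1$. Then $E_k$ varies by a bounded factor over distances $O(h)$. The summand for $r$ thus differs from the integrand at $\theta$ by $O(hl)E_k(\Theta^\pm(\theta))$. Average over $\theta\in Q$ and sum over the cells. Since $\int E_k(\Theta^\pm)\,d\mu\lesssim1$, this costs $O(hl)$, and the errors in the counts cost $O(\delta)$.

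If $hk>1$, both terms are bounded by a constant times
$$\int\sup_{\mathrm{dist}(\theta',\theta)\le Ch}E_k(\theta')\,d\mu(\theta)\lesssim(hk)^D.\qquad∎$$

From now on we work on the events of Lemmas 1 and 2. Let $X_t^\pm$ be the maps transported by the field of the *finite* network:
$$\partial_tX_t^\pm=\mp\nabla\Phi_t(X_t^\pm),\qquad X_0^\pm(\theta)=\theta .$$

### B. The Early Phase

**Lemma 3:** There are $B$-regular maps $X_\infty^\pm$, of $C^{1,\gamma}$ norm at most $B$ and depending only on the flow (3), with the following property. For every $\varepsilon>0$ there is $T_0$ such that, for $\varepsilon_0$ small and $m$ large,
$$\|X_{T_0}^\pm-X_\infty^\pm\|_{C^1}\le\varepsilon,\qquad\|X_{T_0}^\pm\|_{C^{1,\gamma}}\le B+1,\qquad\|v_{T_0}\|_2\le\varepsilon .$$
On $[0,T_0]$, the maps $X_t^\pm$ are $2B$-regular and $|w_r-X_t^{a_r}(\theta_r^0)|\le C(T_0)\zeta$.

*Proof:* Along (3), the densities (4) are bounded below, so
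$$-\frac{d}{dt}\|\bar v_t\|_2^2\gtrsim\|\nabla\bar\Phi_t\|_2^2\ge\|\bar\Phi_t\|_2^2 .$$
Hence $\bar\Phi_t\to0$ in $L^2$ along a sequence of times. By Arzelà–Ascoli, the maps converge in $C^1$ along a subsequence to some $X_\infty^\pm$. The limiting residual is visible and is annihilated by $R$, so it is zero. Choose $T_0$ in this subsequence with
$$\|\bar X_{T_0}^\pm-X_\infty^\pm\|_{C^1}\le\varepsilon/2,\qquad\|\bar v_{T_0}\|_2\le\varepsilon/2.$$

Let
$$\Xi_t=\max_r|w_r-\bar X_t^{a_r}(\theta_r^0)|+\max_\pm\|X_t^\pm-\bar X_t^\pm\|_\infty.$$
While all trajectories stay in $\Omega$, both fields are bounded in $C^{1,1/2}(\Omega)$ by (6). Apply Lemma 2, with $k=l=1$, to the points $\bar X_t^{a_r}(\theta_r^0)$ and the functions $\theta\mapsto\sigma(\theta\cdot x)$. This gives
$$\|\nabla\Phi_t-\nabla\bar\Phi_t\|_\infty\le\|v_t-\bar v_t\|_2\lesssim\Xi_t+\delta+\varepsilon_0 .$$
By Grönwall's inequality, $\Xi_t\le C(T_0)(\delta+\varepsilon_0)$ for $t\le T_0$. In particular, no trajectory leaves $\Omega$.

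Both $X_t^\pm$ and $\bar X_t^\pm$ are flows of bounded $C^{1,1/2}$ fields, so their $C^{1,1/2}$ norms are at most $C(T_0)$. Since $\gamma<1/2$, interpolation shows that their difference tends to zero in $C^{1,\gamma}$ with $\delta+\varepsilon_0$. This proves the claims on the maps and on $v_{T_0}$. The last claim follows from (9) and Grönwall's inequality. ∎

### C. The Late Phase

We will choose constants in the order
$$A,\quad k_0,\quad j_0,\quad q_0,\quad\varepsilon,\quad T_0,\quad\varepsilon_0,\quad m_0 .$$
Put $J=A^4$. For $t\in[T_0,T]$, the frequency that is currently relaxing is
$$q=q(t)=(q_0^d+t-T_0)^{1/d}\le2K .$$
For real $k\ge1$, define
$$N(k)=k^{-\gamma}+\delta(1+k/K)^{D+\gamma},\qquad V(k)=k^{-d-1}N(k).$$
For $k\le k'$, these functions satisfy
$$N(k)\le(k'/k)^\gamma N(k'),\qquad(k'/k)^{7/4}\le\frac{V(k)}{V(k')}\le(k'/k)^{2d}.\tag{12}$$
Also $\zeta\lesssim\delta V(q)$. We compare $u_k(t)=k^{-d-1}\|P_k\nu_t\|_\infty$ with the envelope
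$$U_k(t)=V(\max(k,q))\,\big[\min(1,k/q)+k^{-\gamma/2}+\Lambda^{-1}\big].$$

**Lemma 4:** For a suitable choice of the constants, $u_k(t)\le AU_k(t)$ for all $k$ and all $t\in[T_0,T]$. On this interval, the maps $X_t^\pm$ are $2B$-regular and $|w_r-X_t^{a_r}(\theta_r^0)|\le h$.

*Proof:* Assume that $u_k\le AU_k$ for all $k$ on an interval $[T_0,t]$. We show that $u_k(t)\le\frac A2U_k(t)$ for all $k$, and then conclude by continuity.

*Step 1: the deformation stays regular.* There are $O(\Lambda)$ blocks below $q$, so their brackets in $U_k$ have a bounded sum. For the blocks above $q$, use (12). We obtain
$$\sum_kk^aU_k\lesssim q^aV(q)\qquad\text{for }a\in\{0,1,3/2\}.$$
Write $[\cdot]_{1/2}$ for the Hölder seminorm. By (6), on $\Omega$,
$$|\nabla\Phi|\lesssim AV(q),\qquad|\nabla^2\Phi|\lesssim AqV(q),\qquad[\nabla^2\Phi]_{1/2}\lesssim Aq^{3/2}V(q).\tag{13}$$
Now $qV(q)\,dt$ is a constant multiple of $N(q)\,dq/q$. The time integrals of the first two bounds are therefore $O(\xi)$, where
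$$\xi=A(q_0^{-\gamma}+\Lambda^{-2}).$$
We make $\xi$ and $\varepsilon$ small. Up to the first exit from $\Omega$, Grönwall's inequality and Lemma 3 give
$$\|X_t^\pm-X_\infty^\pm\|_{C^1}\lesssim\xi+\varepsilon,\qquad|w_r-X_t^{a_r}(\theta_r^0)|\lesssim(C(T_0)+T)\zeta=o(h).\tag{14}$$
Hence there is no exit, the maps are $2B$-regular, and Lemma 2 applies.

Let $p_t^\pm$ and $\hat p_t^\pm$ be the densities (4), and put $p_t=(p_t^++p_t^-)/2$. Let $\omega_t$ be the largest modulus of continuity of these four densities. The matrix $\partial X^\pm$ solves
$$\partial_t(\partial X^\pm)=\mp\nabla^2\Phi(X^\pm)\,\partial X^\pm.$$
Subtract this equation at two points within distance $1/k$. By (13), the two values of $\nabla^2\Phi$ differ by at most a constant times $AqV(q)\min(1,(q/k)^{1/2})$. Grönwall's inequality, Lemma 3 and (4) then give
$$\omega_t(1/k)\lesssim k^{-\gamma}+A\int_{q_0}^{q}N(z)\min\big(1,(z/k)^{1/2}\big)\frac{dz}{z}.$$
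Direct integration gives (15) below, and (12) with $\gamma\le1/4$ gives (16):
$$\omega_t(1/k)\lesssim A(k^{-\gamma}+\Lambda^{-2})\qquad(k\ge1),\tag{15}$$
$$\omega_t(1/k)\lesssim k^{-\gamma}+AN(k)(q/k)^{1/4}\qquad(k\ge q).\tag{16}$$
A modulus of continuity on $S$ is subadditive, so
$$\int E_k(\theta)\,\omega_t(\mathrm{dist}(\theta,\theta_0))\,d\mu(\theta)\lesssim\omega_t(1/k).\tag{17}$$

*Step 2: frequencies $k\ge Jq$.* Apply Lemma 2, with $l=k$, to the two localized kernels whose average is the kernel of $P_k$. Uniformly on $S$,
$$P_k\nu_t=P_k\big[\tfrac12(\hat p_t^+-\hat p_t^-)-g\big]+O\big(\delta+hk+(hk)^D\big).$$
The remainder is $O(N(k))$, since $hk=\delta k/K$. For $k\ge2$ the kernels have mean zero, so by (17) the main term is $O(\omega_t(1/k)+k^{-\gamma})$. By (16),
$$u_k(t)\le C_1V(k)\big[1+A(q/k)^{1/4}\big]\qquad(k\ge q),$$
where $C_1$ depends only on $d,\gamma,B$. Consequently,
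$$u_k(t)\le2C_1V(k)\le2C_1U_k(t)\qquad(k\ge Jq).\tag{18}$$

*Step 3: frequencies $k_0\le k<Jq$.* Take $k_0\ge16$. Let $t_k$ be the first time in $[T_0,t]$ at which $q\ge k/J$. Fix $\theta_0\in S$, and freeze the density at $\pm\theta_0$ by setting
$$\bar p(t')=\tfrac12\big(p_{t'}(\theta_0)+p_{t'}(-\theta_0)\big)\asymp1 .$$
For $t'\in[t_k,t]$, let $\varphi^\pm$ be the kernels, centered at $\pm\theta_0$, of the multiplier
$$\chi(\ell/k)\exp\Big(-\lambda(\ell)\int_{t'}^t\bar p\Big).$$
Put $\varphi=(\varphi^++\varphi^-)/2$. At $t'=t$ we have $\langle\nu_t,\varphi\rangle=P_k\nu_t(\theta_0)$. By (5), with $E_k$ centered at $\pm\theta_0$,
$$|\nabla^j\varphi^\pm|\lesssim k^j\,\mathcal E\,E_k,\qquad\mathcal E=e^{-c(t-t')/k^d}.\tag{19}$$

Since $\varphi$ is even, (1) and the definition of $\lambda$ give
$$\langle\nu_{t'},\partial_{t'}\varphi\rangle=\bar p\int\nabla\varphi\cdot\nabla\Phi\,d\mu .$$
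The functions $\varphi^\pm-\varphi$ contain only odd degrees above $1$, and $\Phi$ contains none of these. The last integral is thus unchanged if $\varphi$ is replaced by $\varphi^+$ or by $\varphi^-$. Together with (11), this yields
$$\frac{d}{dt'}\langle\nu_{t'},\varphi\rangle=-\frac12\sum_\pm\int\nabla\varphi^\pm\cdot\nabla\Phi\;d\big(\rho_{t'}-p_{t'}(\pm\theta_0)\mu\big)+\frac1m\sum_ra_r\nabla\varphi(\theta_r)\cdot e_r .$$

Write $q'=q(t')$. By (13) and (19), the integrand is $O(k\mathcal EAV(q')E_k)$. Its gradient obeys the same bound multiplied by $k+q'\le4JK$. There are three contributions.

- Replacing $\rho_{t'}$ by $p_{t'}\mu$ costs $O(k\mathcal EAV(q')J\delta)$, by Lemma 2.
- Replacing $p_{t'}$ by $p_{t'}(\pm\theta_0)$ costs $O(k\mathcal EAV(q')\,\omega_{t'}(1/k))$, by (17).
- The last sum is $O(k\mathcal E\zeta)$, because Lemma 2 gives $\int E_k\,d\rho_{t'}\lesssim1$.

At $t'=t_k$, the pairing $\langle\nu_{t_k},\varphi\rangle$ is the value at $\theta_0$ of the exponential multiplier applied to $P_k\nu_{t_k}$. By (5), used with a cutoff equal to $1$ on $[1/2,2]$, it is $O(\mathcal E\|P_k\nu_{t_k}\|_\infty)$. Integrate in $t'$, use (15), and take the supremum over $\theta_0$:
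$$u_k(t)\le Ce^{-c(t-t_k)/k^d}u_k(t_k)+C_A(k^{-\gamma}+\Lambda^{-2})\int_{t_k}^tk^{-d}\,\mathcal E\,V(q')\,dt'.\tag{20}$$
Here $c$ and $C$ depend only on $d,\gamma,B$, while $C_A$ also depends on $A$.

Since $q'\ge k/J$, (12) gives
$$V(q')\le\big(1+J^d(t-t')/k^d\big)^2V(q),\qquad V(q)\le J^{2d}V(\max(k,q)).$$
The second term of (20) is therefore at most $C_A'(k_0^{-\gamma/2}+\Lambda^{-1})U_k(t)$. This is at most $U_k(t)$ once $k_0$ and $m$ are large in terms of $A$.

For the first term, suppose that $k\ge Jq_0$. Then $q(t_k)=k/J$, so (18) gives $u_k(t_k)\le2C_1V(k)$, and $t-t_k\ge q^d-k^d$. The first term is thus $O(V(k)e^{-c(q/k)^d})$. By (12), it is at most $C_2U_k(t)$, where $C_2$ depends only on $d,\gamma,B$.

Suppose instead that $k<Jq_0$. Then $t_k=T_0$. The block $P_k\nu$ depends linearly on finitely many coefficients of $v$, so $u_k(T_0)\le C(A,q_0)\varepsilon$. Also $U_k(t)\ge c(A,q_0)(1+t-T_0)^{-2}$. The first term is then at most $U_k(t)$ for small $\varepsilon$.

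We now fix $A=2(2C_1+C_2+2)$. Steps 2 and 3 give $u_k(t)\le\frac A2U_k(t)$ for all $k\ge k_0$.

*Step 4: frequencies $k<k_0$.* At these scales the density cannot be frozen, so we use eigenfunctions adapted to it. Let $p_\infty$ be the average of the two densities $p$ associated with $X_\infty^\pm$. By (4) and (14),
$$\|p_t-p_\infty\|_\infty\lesssim(\xi+\varepsilon)^\gamma.$$

Let $\mathcal H$ be the space of visible functions in $H^1$, with the inner product
$$(\varphi,\psi)_{\mathcal H}=\int\nabla\varphi\cdot\nabla\psi\;p_\infty\,d\mu.$$
The visible functions of $H^s$ embed compactly and densely in $\mathcal H$. By the spectral theorem, $\mathcal H$ has an orthonormal basis of functions $\psi_j\in H^s$, with numbers $\kappa_j>0$, such that
$$(\psi_j,\psi)_{\mathcal H}=\kappa_j\langle R^{-1}\psi_j,R^{-1}\psi\rangle\qquad\text{for all visible }\psi\in H^s.$$
Taking $\psi=R^2Y$ for polynomials $Y$ gives $|\langle\psi_j,Y\rangle|\le C(j)\|Y\|_{H^{-d-1}}$. Hence $\psi_j\in H^{d+1}\subset C^2$. Taking $\psi=\Phi_t$ gives
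$$Z_j(t):=(\psi_j,\Phi_t)_{\mathcal H}=\kappa_j\langle\nu_t,\psi_j\rangle .$$

Apply (11) to $\psi_j$. Use (13) and Lemma 2, with $k=1$ and $l=q$, to replace $\rho_t$ by $p_t\mu$. Then replace $p_t$ by $p_\infty$. We obtain
$$|\dot Z_j+\kappa_jZ_j|\le C(j)A\big[(\xi+\varepsilon)^\gamma+\delta\big]V(q).$$
By (12), $V(q(t'))\le(1+t-t')^2V(q(t))$. Therefore
$$|Z_j(t)|\le C(j)\,\varepsilon\,e^{-\kappa_j(t-T_0)}+C(j)A\big[(\xi+\varepsilon)^\gamma+\delta\big]V(q),\tag{21}$$
where $C(j)$ does not depend on $q_0$, $\varepsilon$ or $m$.

The blocks $k<k_0$ are determined by finitely many continuous linear functionals of $\Phi_t\in\mathcal H$. Expand these functionals in the basis $(\psi_j)$, and apply Cauchy–Schwarz to the tails. For each $\tau>0$, this gives an index $j_0$ such that
$$u_k(t)\le C(k_0)\sum_{j\le j_0}|Z_j(t)|+\tau\|\Phi_t\|_{\mathcal H}\qquad(k<k_0).$$
By (13), $\|\Phi_t\|_{\mathcal H}\lesssim AV(q)$. Choose $\tau$, and hence $j_0$, so that the last term is at most $\frac12k_0^{-\gamma/2}V(q)$. By (21), the first term obeys the same bound if $q_0\ge k_0$ is large, then $\varepsilon$ is small, and then $m$ is large. Thus $u_k(t)\le U_k(t)\le\frac A2U_k(t)$ for $k<k_0$.

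*Step 5: continuity.* At time $T_0$, Lemma 3 gives $\omega_{T_0}(1/k)\lesssim k^{-\gamma}$. The argument of Step 2 then gives $u_k\le C_1U_k$ for $k\ge q_0$. The finitely many remaining blocks satisfy $u_k\le U_k$ for small $\varepsilon$.

Each ratio $u_k/U_k$ is continuous in time. For fixed $m$, (6) shows that it is $O(k^{-\gamma})$ as $k\to\infty$, uniformly on $[T_0,T]$. Hence $\sup_ku_k/U_k$ is continuous. It starts at most at $A/2$, and Steps 1–4 show that it cannot reach $A$. ∎

*Proof of Theorem 1:* Let $t\in[T_0,T]$. We have
$$\|v_t\|_2\lesssim\sum_kk^{-s}\|P_k\nu_t\|_2,$$
and $N(q)\lesssim1$. For $k\le q$, Lemma 4 gives $\|P_k\nu_t\|_2\lesssim(k/q)^{d+1}$. For $k>q$, Lemma 4 and (6) give
$$\|P_k\nu_t\|_2^2\le\|P_k\nu_t\|_1\|P_k\nu_t\|_\infty\lesssim N(k)\lesssim(k/q)^{D+\gamma}.$$
Since $(D+\gamma)/2<s<d+1$, both parts of the sum are $O(q^{-s})$. On $[0,T_0]$ the residual is bounded. This proves (7), with a constant depending on $T_0$.

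For exact labels, (7) and (10) bound the training error at time $T$. This error does not increase along a flow, which proves (8). ∎

### D. Cases Where the Assumption Holds

To train with *output factor* $\alpha$ is to run (2) on the labels $y_i/\alpha$ and return $\alpha f_W$. Equivalently, one trains the network $m^{-1/2}\sum_ra_r\sigma(w_r\cdot x)$ of [1] on the averaged loss, from the weights $\alpha m^{-1/2}\theta_r^0$.

**Corollary 1:** Let $f_*=Rg$ with $g\in C^\gamma$, and let the labels be bounded. There is $\alpha_0$, independent of $m$ and $n$, such that the following holds for every output factor $\alpha\ge\alpha_0$. Under the conditions of Theorem 1 on $m,n,\eta$, and with the same probability, bound (7) holds with $C\alpha$ in place of $C$. For exact labels and gradient flow, so does (8).

*Proof:* The target $f_0=0$ satisfies ND, with $\bar X_t^\pm$ equal to the identity and $B$ depending only on $d$ and $\gamma$. For large $\alpha$, Theorem 1 applies to $f_*/\alpha$. ∎

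**Remark 1:** A constant $\alpha$ gives the rate $m^{-\beta}$, which is $m^{-5/4}$ for $d=3$. The NTK scaling $\alpha=\sqrt m$ is also allowed. For that scaling we obtain only the upper bound $m^{-3/(2D)}\Lambda^{11s}$.

**Example 1:** Let $f_0(x)=z\cdot x/2$ with $|z|<1$, so that $g_0(\theta)=d\,(z\cdot\theta)$. Try $\bar X_t^\pm(\theta)=\theta\pm z_t$. The identity $\sigma(y)-\sigma(-y)=y$ gives
$$\bar v_t(x)=(z_t-z)\cdot x/2,\qquad\nabla\bar\Phi_t=(z_t-z)/(4d).$$
So (3) is solved by $z_t=(1-e^{-t/(4d)})z$. The translated spheres enclose the origin and stay at distance at least $1-|z|$ from it. Hence ND holds for large $B$.

Theorem 1 thus covers all targets near $f_0$ with $\|g\|_{C^\gamma}\le B$, including nonlinear ones. As $|z|\to1$, the neurons of this flow travel almost their own length, and some turn through almost a right angle.

## IV. GENERALIZATION ERROR

The excess population loss is $\|v_t\|_2^2$, so (7) is already a generalization bound, valid with bounded label noise. We now show that its exponent in $m$ is optimal for each nonlinear target.

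For directions $\theta_1,\dots,\theta_m\in S$, define
$$\mathcal T=\Big\{x\mapsto\sum_r(z_r\cdot x)\,\mathbb 1\{\theta_r\cdot x>0\}\;:\;z_r\in\mathbb R^d\Big\}.$$
This space contains every bias-free network with these directions, whatever its output weights. Its orthogonal complement in $L^2(\mu)$ is the nullspace of the NTK for $n=\infty$.

**Theorem 2:** Let $f_*=Rg$ with $g$ bounded, and suppose that $f_*$ is not linear. There is $c=c(f_*)>0$ such that, for every $m$ and all directions $\theta_1,\dots,\theta_m$,
$$\inf_{f\in\mathcal T}\|f-f_*\|_2\ge c\,m^{-\beta}.$$

*Proof:* Constants in this proof may depend on $g$. Since $f_*$ is not linear, there is an even spherical harmonic $Y$ with $\langle g,Y\rangle=1$.

Let $\varrho=c'm^{-1/D}$. Mollifying an indicator function gives a smooth even cutoff $\chi_0:S\to[0,1]$ with derivatives of order $j$ bounded by $C_j\varrho^{-j}$. It vanishes within distance $\varrho$ of the points $\pm\theta_r$, and equals $1$ beyond distance $3\varrho$ from them. The set where $\chi_0\ne1$ has measure $O(m\varrho^D)$. For small $c'$, the function $\varphi=\chi_0Y$ therefore satisfies $\langle g,\varphi\rangle\ge1/2$.

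As $\varphi$ is smooth and even, $\varphi=R\psi$ with $\|\psi\|_2\lesssim\|\varphi\|_{H^s}\lesssim\varrho^{-s}$. For each $r$,
$$\int\psi(x)\,x\,\mathbb 1\{\theta_r\cdot x>0\}\,d\mu(x)=\nabla\varphi(\theta_r)=0 .$$
So $\psi\perp\mathcal T$, and every $f\in\mathcal T$ satisfies
$$\tfrac12\le\langle\psi,f_*-f\rangle\lesssim\varrho^{-s}\|f_*-f\|_2.\qquad∎$$

For the comparison with [1], we use a known sampling inequality [22]. Suppose that $\varphi\in H^s(S)$ vanishes on a set that meets every ball of radius $h'$, with $h'$ small. Since $s>D/2$,
$$\|\varphi\|_2\lesssim(h')^s\|\varphi\|_{H^s}.\tag{22}$$

**Corollary 2:** In the setting of Theorem 1, let $f_*$ be nonlinear. On the same event, and with constants that also depend on $f_*$, the following hold.

1. The trained network satisfies
$$\|v_T\|_2\le C\Lambda^{11s}\inf_f\|f-f_*\|_2,$$
where the infimum is over all bias-free one-hidden-layer ReLU networks of width $m$, with arbitrary weights in both layers.
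2. Consider gradient flow with $n=\infty$ and exact labels. For any $t_0\in[0,T]$, let $b_0$ be the norm of the projection of $v_{t_0}$ onto the nullspace of the NTK at time $t_0$. Then
$$cm^{-\beta}\le b\le Cm^{-\beta}\Lambda^{11s},\qquad cm^{-\beta}\le b_0\le Cm^{-\beta}\Lambda^{8s}.$$

*Proof:* Part 1 and the bounds on $b$ follow from Theorems 1 and 2.

Let $\mathcal T$ be formed from the directions at time $t_0$. Since $f_{W(t_0)}\in\mathcal T$, we have $b_0=\|\psi\|_2$, where $\psi$ is the projection of $f_*$ onto $\mathcal T^\perp$. Theorem 2 gives the lower bound.

The function $R\psi$ vanishes at every direction $\theta_r(t_0)$. By the cell counts in Lemma 2 and by Lemmas 3 and 4, these directions meet every ball of radius $Ch$. Hence (22) gives
$$\|\psi\|_2^2=\langle R\psi,g\rangle\lesssim h^s\|R\psi\|_{H^s}\lesssim h^s\|\psi\|_2 .$$
Finally, $h^s=m^{-\beta}\Lambda^{8s}$. ∎

## V. CONCLUSION

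For uniform spherical inputs and targets with a Hölder density, we proved that mean-field training reaches the error $m^{-1/2-3/(2(d-1))}$ up to logarithms. It suffices that the infinite-width flow stay non-degenerate, or that the output factor be a large constant. For a nonlinear target, restarts or exact global optimization can then lower the $L^2$ error by at most a polylogarithmic factor. For the population loss, the nullspace projection proposed in [1] predicts the final error to the same accuracy, already at initialization.

### Limitations and Future Work

The results are asymptotic in $m$ for fixed $d$. The power of the logarithm is large, and neither it nor the conditions on $n$ and $\eta$ have been optimized. We do not determine which targets satisfy ND. For GD, our guarantee ends at time $T$. For finite $n$, the lower bound concerns the population error and not $b$.

We do not treat biases, Gaussian initial weights, nonuniform inputs or a trained output layer. Piecewise affine control laws also lie outside our class of targets, and covering them would require an analysis of neurons that concentrate on a few directions.

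## REFERENCES

[1] D. Martin Xavier, L. Chamoin and L. Fribourg, "Training and generalization errors for underparameterized neural networks," *IEEE Control Systems Letters*, 2023.

[2] A. Jacot, F. Gabriel and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[3] S. Du, X. Zhai, B. Póczos and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[4] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, 2017.

[5] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, 2024.

[6] B. Bowman and G. Montúfar, "Implicit bias of MSE gradient optimization in underparameterized neural networks," *ICLR*, 2022.

[7] R. Gentile and G. Welper, "Approximation results for gradient descent trained shallow neural networks in 1d," arXiv:2209.08399.

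[8] G. Welper, "Approximation results for gradient descent trained neural networks," arXiv:2309.04860.

[9] X. Liu, T. Mao and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," preprint, 2025.

[10] L. Chizat, E. Oyallon and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[11] S. Mei, A. Montanari and P.-M. Nguyen, "A mean field view of the landscape of two-layer neural networks," *PNAS*, 2018.

[12] L. Chizat and F. Bach, "On the global convergence of gradient descent for over-parameterized models using optimal transport," *NeurIPS*, 2018.

[13] M. Glasgow and J. Bruna, "Uniform-in-time weak propagation-of-chaos in shallow neural networks," arXiv:2605.22010.

[14] Z. Chen, G. Rotskoff, J. Bruna and E. Vanden-Eijnden, "A dynamical central limit theorem for shallow neural networks," *NeurIPS*, 2020.

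[15] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real, "Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies," arXiv:2603.01977.

[16] L. Xu, A. Korba and D. Slepčev, "Accurate quantization of measures via interacting particle-based optimization," *ICML*, 2022.

[17] T. Tao, "Global regularity of wave maps I: Small critical Sobolev norm in high dimension," *Int. Math. Res. Not.*, 2001.

[18] K. Hesse and I. H. Sloan, "Optimal lower bounds for cubature error on the sphere $S^2$," *J. Complexity*, 2005.

[19] T. Mao and J. Xu, "Sharp lower bounds for linearized ReLU$^k$ approximation on the sphere," preprint, 2025.

[20] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[21] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[22] Q. T. Le Gia, F. J. Narcowich, J. D. Ward and H. Wendland, "Continuous and discrete least-squares approximation by radial basis functions on spheres," *J. Approx. Theory*, 2006.
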